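# An Elementary Proof of the Convergence Rates of GBHT for Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the convergence rates of the *Gradient Boosting Histogram Transform* (GBHT) density estimator of Cui, Hang, Wang and Lin (2021). Once the logarithm is bounded by a parabola, a mixture of any number of histograms is controlled by pairs of histograms. Bernstein's inequality and a union bound then replace VC theory, the entropy of convex hulls and localized Rademacher averages. Under the boundedness conditions used in the original proof, one argument gives the upper bounds in both $C^{0,\alpha}$ and $C^{1,\alpha}$. The second holds up to the boundary, with a better exponent than the original proof reaches. Its printed statement allows any $\delta\in(0,1)$ in the exponent. We prove it for $\delta<1/(1+\alpha)$, and show by a counterexample that the printed range is too large.

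## 1 Introduction

Density estimation seeks the law of a random vector from finitely many observations, and the histogram is its oldest tool. Being constant on cells, a histogram gains nothing from smoothness beyond a Lipschitz condition.

Boosting offers a remedy. Cui et al. (2021) maximize a penalized likelihood over mixtures of $T$ histograms built on random grids. Their main result, Theorem 2, gives a rate for $C^{1,\alpha}$ densities which, in high dimension, no single histogram attains. The proof bounds the VC dimension of transformed histograms and passes to their convex hull by a nested induction. It then uses entropy numbers, Rademacher averages, peeling, and a modified oracle inequality of Steinwart and Christmann (2008).

We avoid all of these steps. With $u=g/f-1$, we replace the log-likelihood ratio $\log(1+u)$ by its upper bound $u-cu^2$. For a mixture $u=\sum_t w_tu_t$,
$$u-cu^2=\sum_{s,t}w_sw_t\,(u_s-cu_su_t),$$
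which is an average of functions involving only two histograms each. We split it into its averages over a fixed fine grid and a remainder. The first part has few parameters. The second is small for every pair, because few cubes of the grid meet a cell boundary. Neither estimate depends on $T$.

The contributions are as follows.

- We prove both upper bounds at once, with Bernstein's inequality as the only outside result. The bin width may be fixed or selected by the penalty.
- In $C^{1,\alpha}$, the original argument arrives at the rate $n^{-2(1+\alpha)/(4(1+\alpha)+d)}$ on an inner cube. We obtain a polynomially faster rate on the whole cube, for every number of histograms it allows.
- We prove the lower bound for all single histograms simultaneously. Boosting therefore improves the rate for every $d\ge3$, whereas the original condition was $d\ge2(1+\alpha)/\alpha$.
- We do not prove the printed wording of Theorem 2, which is false. Section 4.2 lists the three corrections and the reason for each.

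## 2 Related Works

**Density Estimation.** Averages of shifted histograms go back to Scott (1985), and histogram transforms to López-Rubio (2013). Hang (2019) proves nearly optimal rates for equally weighted ensembles, where no likelihood is maximized over mixtures. As in that paper and in Cui et al. (2021), we use the uniform shift to cancel the first-order bias. Our lower bound follows the $L_1$ approach to histograms of Devroye and Györfi (1985).

**Boosting.** Ridgeway (2002) and Rosset and Segal (2003) apply boosting to densities. Li and Barron (1999) and Rakhlin et al. (2005) bound the risk of likelihood maximizers over mixtures, the latter independently of the number of components. Dalalyan and Sebbar (2017) obtain fast rates for finite dictionaries from the strong convexity of $-\log$, which also underlies our parabola. We know of no proof of the GBHT rates besides the original one.

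**Projection Arguments.** Dalalyan et al. (2017) avoid entropy bounds for the Lasso by projecting on a small subspace and bounding the remainder at extreme points. We borrow this idea and apply it to pairs of histograms. Combining a finite approximation, Bernstein's inequality and a penalty is standard (Barron et al., 1999). Our counterexample deduces a large error from a large attained likelihood, in the spirit of Chatterjee (2014).

## 3 Methodology

### 3.1 Notations

Let $B=[-r,r]^d$, with Lebesgue measure $\mu$. We observe $n$ independent points from a distribution $\mathrm P$ with density $f$ on $B$, and $\mathrm D$ is their empirical measure. We write $\mathrm P\phi$ and $\mathrm D\phi$ for integrals, $\|\phi\|$ for the $L_2(\mathrm P)$ norm, and $\|\phi\|_1$ for the $L_1(\mu)$ norm.

The letter $C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ stand for constants that depend only on $f$ and the fixed parameters. Throughout, $n$ is sufficiently large.

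### 3.2 Negative Log Likelihood Loss

For the loss $L(x,g)=-\log g(x)$, the excess risk of a density $g$ is
$$\mathcal E(g):=\mathcal R_{L,\mathrm P}(g)-\mathcal R^*_{L,\mathrm P}=\mathrm P\log(f/g)=\mathrm{KL}(f\|g).$$
Cui et al. also use the restricted loss $L_{\overline h_0}=\mathbf 1_{B^+}L$. Here $B^+$ is $B$ with a margin of width $\sqrt d\,\overline h_0$ removed, and $\overline h_0$ is the upper bound on the bin widths. Put $g^+=g\mathbf 1_{B^+}/\int_{B^+}g$ and $\mathcal E^+(g)=\mathrm P(B^+)\,\mathrm{KL}(f^+\|g^+)$. Among densities the restricted risk is minimized by $f^+$, so
$$\mathcal R_{L_{\overline h_0},\mathrm P}(g)-\mathcal R^*_{L_{\overline h_0},\mathrm P}=\mathcal E^+(g)-\mathrm P(B^+)\log\int_{B^+}g. \tag{1}$$
Thus $\mathcal E^+(g)$ is the restricted excess risk of $g^+$. The chain rule for relative entropy gives $0\le\mathcal E^+(g)\le\mathcal E(g)$.

### 3.3 Histogram Transform (HT) for Density Estimation

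A histogram transform is a map $H(x)=RSx+b$, where $R$ is a rotation, $S$ is a positive diagonal matrix and $b\in[0,1]^d$. Its *bin widths* are the diagonal entries of $S^{-1}$. Its *cells* are the level sets of the *label* $\lfloor H(x)\rfloor\in\mathbb Z^d$. Fix $c_0\in(0,1)$. For $h\le c_0$, we say that $H$ has *scale* $h$ if its bin widths lie in $[\underline h_0,\overline h_0]=[h,h/c_0]$.

Let $\mathcal F_H$ be the set of densities on $B$ that are constant on cells. The HT estimator $f_{\mathrm D,H}$ maximizes the likelihood over $\mathcal F_H$. It equals $\mathrm D(A)/\mu(A\cap B)$ on the cell $A$.

### 3.4 Gradient Boosting Histogram Transform (GBHT) for Density Estimation

Let $I\subset(0,c_0]$ be a set of scales. For each $h\in I$, let $H_1,\dots,H_T$ be i.i.d. transforms of scale $h$, each with $b$ uniform and independent of $(R,S)$. Different scales may be coupled in any way. The transforms are independent of the data, and $\mathrm P_H$ denotes their joint law. Given constants $0<a<M$, set
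$$E_h=\Big\{g=\sum_{t=1}^Tw_tf_t:\ w_t\ge0,\ \sum_tw_t=1,\ f_t\in\mathcal F_{H_t},\ f_t\le M,\ g\ge a\Big\}.$$

**Definition 1.** The GBHT estimator is a measurable choice of
$$(f_{\mathrm D,\lambda},h^*)\in\operatorname*{arg\,min}_{h\in I,\ g\in E_h}\ \lambda h^{-2d}-\mathrm D\log g. \tag{2}$$

As in Cui et al. (2021), the theory concerns this minimizer and not the greedy iterates. If $I$ is a singleton, the scale is fixed in advance. If $I=(0,c_0]$, the penalty selects it.

## 4 Theoretical Results

Let $\alpha\in(0,1]$. A function is in $C^{0,\alpha}$ if it is $\alpha$-Hölder on $B$, and in $C^{1,\alpha}$ if its gradient is bounded and $\alpha$-Hölder. Put $\beta=\alpha$ in the first case and $\beta=1+\alpha$ in the second, and let $\gamma=\min\{\beta,1\}$. For $\delta\in(0,1)$ we use the parameters of the original proofs:
$$h_n=n^{-\frac1{2\beta(2-\delta)+d}},\qquad \rho=h_n^{2\beta},\qquad \lambda=\rho h_n^{2d},\qquad\text{so that}\quad \frac1{nh_n^d}=\rho^{2-\delta}. \tag{3}$$

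**Assumption 1.** We have $a<f<M$ on $B$. In the upper bounds, $h_n\in I$ and $\lambda$ is given by (3).

### 4.1 Convergence Rates for GBHT in $C^{0,\alpha}$

**Theorem 1.** *Let $f\in C^{0,\alpha}$ and $\delta\in(0,1)$, let $T$ be fixed, and let Assumption 1 hold. With probability $\mathrm P^n\otimes\mathrm P_H$ at least $1-3/n$,*
$$\mathcal E(f_{\mathrm D,\lambda})\lesssim n^{-\frac{2\alpha}{(4-2\delta)\alpha+d}}.$$
*If $\delta<1/(d+1)$, then $T$ may depend on $n$ in any way.*

The original proof also treats $T$ as fixed, since its constant depends on $T$. For $n\ge e^\tau$, our confidence level is at least the original $1-3e^{-\tau}$.

### 4.2 Convergence Rates for GBHT in $C^{1,\alpha}$

**Theorem 2.** *Let $f\in C^{1,\alpha}$, let Assumption 1 hold, and put $T_n=h_n^{-2\alpha}=n^{2\alpha/(2(1+\alpha)(2-\delta)+d)}$. Suppose that either*

*(a) $T\asymp T_n$ and $0<\delta<1/(1+\alpha)$, or*

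*(b) $T\gtrsim T_n$ and $0<\delta<1/(d+1)$.*

*Then with probability $\mathrm P^n$ at least $1-3/n$,*
$$\mathbb E_{\mathrm P_H}\mathcal E^+(f_{\mathrm D,\lambda})\le\mathbb E_{\mathrm P_H}\mathcal E(f_{\mathrm D,\lambda})\lesssim n^{-\frac{2(1+\alpha)}{2(1+\alpha)(2-\delta)+d}}.$$

This differs from the printed statement in three ways.

*Boundedness.* The bounds $a$ and $M$ are missing from the original statements, but the original proofs use them. There the base learners are bounded by $M$ (Lemmas 3 and 4), and $f$ and all candidates lie between positive constants (Lemma 6 and the proof of Theorem 6).

Some such condition is necessary. For the smooth density $f\propto e^{-1/(x_1+r)}$, the strip $x_1+r\le1/(2\log n)$ contains no observation with probability $1-O(1/n)$. An unconstrained likelihood maximizer gives no weight to empty cells. At scale $h_n$ it therefore vanishes on half of this strip, and its risk is infinite.

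*Normalization.* The last term of (1) has order $h_n\gg\rho$ even for $g=f$. A bound on the restricted risk therefore requires normalizing the estimator on $B^+$, which gives $\mathcal E^+$. We bound the larger quantity $\mathcal E$.

*The range of $\delta$.* The printed statement allows every $\delta\in(0,1)$, but its proof sets $\delta=(\underline h_0/c_d)^d$ for a constant $c_d$. Then $\delta\log n\to0$, so that proof arrives at the rate with $\delta=0$, which is also the rate announced in the paper's introduction. Part (b) improves on this rate for all the values of $T$ covered there. Indeed, (b) assumes $T\gtrsim T_n$ for some $\delta>0$, and its proof also applies without change at $\delta=0$, where it recovers the original rate and threshold. Section 4.4 shows that the full printed range is false.

### 4.3 Lower Bound for HT Density Estimation in $C^{1,\alpha}$

**Theorem 3.** *Let $f(x)=(1+x_1/(2r))/\mu(B)$. With probability tending to one, every transform $H$ of every scale satisfies $\|f_{\mathrm D,H}-f\|_1\gtrsim n^{-1/(2+d)}$. Consequently, however $H$ and its scale are chosen,*
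$$\mathbb E\,\mathcal E(f_{\mathrm D,H})\gtrsim n^{-\frac2{2+d}}.$$

The rate in Theorem 2 is faster exactly when $\alpha d>2(1+\alpha)(1-\delta)$. For $d\ge2(1+\alpha)/\alpha$ this holds with any $\delta>0$. With $\delta$ close to $1/(1+\alpha)$ it holds for every $d\ge3$.

### 4.4 Lower Bound for GBHT

**Theorem 4.** *Let $f=1$ on $B=[-\frac12,\frac12]$, let $a<1<M$, and fix $\eta>0$. Let $I=\{h\}$ with $n^{\eta-1}\le h\le n^{-\eta}$, and let $H_t(x)=x/h+b_t$. If $T\ge(nh)^{1/3}\log^2n$, then with probability $1-O(n^{-2})$,*
$$\mathcal E^+(f_{\mathrm D,\lambda})\gtrsim(nh)^{-2/3}(\log n)^{-3}.$$

This lower bound passes to $\mathcal E$, to the left side of (1), and, by Fubini's theorem, to their expectations under $\mathrm P_H$.

Take $d=\alpha=1$, so that $\rho=n^{-4/(9-4\delta)}$ and $T_n=\rho^{-1/2}$. For $\delta>1/2$ and $h=h_n$, every $T\gtrsim T_n$ meets the hypothesis, and the lower bound is $\rho^{(4-2\delta)/3}(\log n)^{-3}\gg\rho$. Both thresholds in Theorem 2 equal $1/2$ in this case, so both are sharp there.

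For $\delta>3/4$, every scale allowed in Theorem 4 fails. By a union bound, so does every data-driven choice among $n$ such scales.

## 5 Conclusion

The advantage of GBHT over a single histogram follows from a Taylor expansion, a quadratic bound on the logarithm and a count of parameters. The same tools show that maximizing the likelihood over many partitions has a cost, which limits $\delta$. We have not determined the best range of $\delta$ for general $d$ and $\alpha$, or for other choices of the parameters.

## References

Barron, A., Birgé, L., and Massart, P. Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, 113:301–413, 1999.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Chatterjee, S. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42:2340–2381, 2014.

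Cui, J., Hang, H., Wang, Y., and Lin, Z. GBHT: Gradient boosting histogram transform for density estimation. *ICML*, 2021. arXiv:2106.05738.

Dalalyan, A. S., Hebiri, M., and Lederer, J. On the prediction performance of the Lasso. *Bernoulli*, 23:552–581, 2017.

Dalalyan, A. S. and Sebbar, M. Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009, 2017.

Devroye, L. and Györfi, L. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

Hang, H. Histogram transform ensembles for density estimation. arXiv:1911.11581, 2019.

Li, J. Q. and Barron, A. R. Mixture density estimation. *Advances in Neural Information Processing Systems*, 279–285, 1999.

López-Rubio, E. A histogram transform for probability density function estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 36:644–656, 2013.

Rakhlin, A., Panchenko, D., and Mukherjee, S. Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 9:220–229, 2005.

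Ridgeway, G. Looking for lumps: Boosting and bagging for density estimation. *Computational Statistics & Data Analysis*, 38:379–392, 2002.

Rosset, S. and Segal, E. Boosting density estimation. *Advances in Neural Information Processing Systems*, 657–664, 2003.

Scott, D. W. Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. *Annals of Statistics*, 13:1024–1040, 1985.

Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

# Appendix

Section A states the error bounds, and Section B contains all proofs. We use three textbook inequalities (Boucheron et al., 2013), the last two only for the lower bounds. Let $x>0$.

- **Bernstein.** If $|\phi|\le K$, then $(\mathrm D-\mathrm P)\phi\le\|\phi\|\sqrt{2x/n}+2Kx/n$ with probability at least $1-e^{-x}$.
- **McDiarmid.** If changing one observation changes $W$ by at most $K/n$, then $W\ge\mathbb EW-x$ with probability at least $1-e^{-2nx^2/K^2}$.
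- **Pinsker.** Any two densities satisfy $\mathrm{KL}(g\|g')\ge\frac12\|g-g'\|_1^2$.

## A Error Analysis

For a function $g$ we always write $u=g/f-1$. Let $q(u)=u-cu^2$ with $c=a^2/(2M^2)$.

**Lemma 1.** *Every density $g$ with values in $[a,M]$ satisfies*
$$\mathcal E(g)\le\frac Ma\|u\|^2\qquad\text{and}\qquad c\|u\|^2\le\mathrm D\log(f/g)+(\mathrm D-\mathrm P)q(u).$$

### A.1 Bounding the Approximation Error Term

**Proposition 1.** *There is $g_0\in E_{h_n}$, not depending on the data, with $\|g_0-f\|_\infty\lesssim h_n^\gamma$. If $f\in C^{1,\alpha}$, then also $\mathbb E_{\mathrm P_H}\|g_0-f\|^2\lesssim h_n^{2(1+\alpha)}+h_n^2/T$.*

### A.2 Bounding the Sample Error Term

**Definition 2.** A class of functions bounded by $C$ has *size* $N\ge1$ if it splits into at most $n^{CN}$ groups with the following property. Each group has a function $\omega\le C$ with $\mathrm P\omega\le C/n$, such that any two of its members differ pointwise by at most $\omega$.

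**Lemma 2.** *For a class of size $N$, put $\varepsilon=N\log n/n$. With probability at least $1-n^{-2}$, every member $\phi$ satisfies $(\mathrm D-\mathrm P)\phi\lesssim\|\phi\|\sqrt\varepsilon+\varepsilon$.*

For an integer $k$, let $\mathcal G_k$ consist of all functions $B\to[0,M]$ that are constant on the cells of some transform with bin widths in $[1/k,1]$. This class is not random.

**Lemma 3.** *The transforms with bin widths in $[n^{-2},1]$ split into at most $n^C$ groups such that, within a group, all labels agree outside one set $Z\subset B$ with $\mu(Z)\lesssim1/n$. For $k\le n$, the class $\mathcal G_k$ has size $k^d$.*

Divide $B$ into equal cubes of side $\ell\le1$. Let $\Pi$ replace a function by its $\mathrm P$-average on each cube.

**Lemma 4.** *Let $k\le n$ and $\varepsilon_k=k^d\log n/n$. With probability at least $1-n^{-2}$, every convex combination $g$ of members of $\mathcal G_k$ satisfies*
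$$(\mathrm D-\mathrm P)\big(q(u)-\Pi q(u)\big)\lesssim\sqrt{(k\ell+\ell^{2\gamma})\,\varepsilon_k}+\varepsilon_k.$$

**Proposition 2.** *Let $0\le\delta<1$, and suppose that (i) $T\log n\le\rho^{\delta-1}$ or (ii) $\delta<1/(d+1)$. Put $c_1=ca/(2M)$. With probability at least $1-2/n$,*
$$c_1\mathcal E(g)\le\mathrm D\log(f/g)+C\rho\,(kh_n)^d \tag{4}$$
*for all integers $k\ge1/h_n$ and all densities $g\ge a$ that are convex combinations of $T$ members of $\mathcal G_k$.*

## B Proofs

### B.1 Proofs Related to Section A

**Proof of Lemma 1.** From $\log t\le t-1$ we get $\mathcal E(g)\le\int(f-g)^2/g\le(M/a)\|u\|^2$. Since $1+u\le M/a$, Taylor's formula gives $\log(1+u)\le q(u)$. Since $\mathrm Pu=0$, we have $c\|u\|^2=-\mathrm Pq(u)=-\mathrm Dq(u)+(\mathrm D-\mathrm P)q(u)$, and the second claim follows. ∎

**Proof of Proposition 1.** Write $h=h_n$, and let $H$ have scale $h$. For $x\in B$, let $z$ be the center of the full cell containing $x$, and let $\bar z$ be the point of $B$ nearest to $z$. Then
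$$z-x=(RS)^{-1}\big(\tfrac12\mathbf 1-H(x)+\lfloor H(x)\rfloor\big).$$
Hence $|\bar z-x|\le|z-x|\lesssim h$. Also $\mathbb E_{\mathrm P_H}(z-x)=0$, because $b$ is uniform.

If $f\in C^{0,\alpha}$, put $G(x)=f(\bar z)$. If $f\in C^{1,\alpha}$, put
$$G(x)=f(\bar z)+\nabla f(\bar z)^\top(z-\bar z)=f(x)+\nabla f(x)^\top(z-x)+O(h^{1+\alpha}).$$
In both cases $G$ is constant on cells, and uniformly on $B$,
$$|G-f|\lesssim h^\gamma,\qquad|\mathbb E_{\mathrm P_H}G-f|\lesssim h^\beta.$$
Subtract from $G$ the $\mu$-average of $G-f$ over $B$. Both bounds persist, the integral becomes one, and the values lie in $[a,M]$ for large $n$.

Let $g_0$ be the mean of these functions for $H_1,\dots,H_T$. At each point it has bias $O(h^\beta)$ and variance $O(h^{2\gamma}/T)$. ∎

**Proof of Lemma 2.** Choose one member $\phi'$ in each group and put $\bar\phi=\phi'+\omega$. Every $\phi$ in the group satisfies $\phi\le\bar\phi\le\phi+2\omega$. Therefore
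$$(\mathrm D-\mathrm P)\phi\le(\mathrm D-\mathrm P)\bar\phi+C/n,\qquad\|\bar\phi\|\le\|\phi\|+C/\sqrt n.$$
Apply Bernstein's inequality to each $\bar\phi$ with $x=(CN+2)\log n$, and take a union bound. ∎

**Proof of Lemma 3.** Group the transforms by rounding the entries of $RS$ and $b$ down to multiples of $1/n$. The entries are bounded by $n^2$, so there are at most $n^C$ groups. Fix $H'$ in a group. Every other member is within $C/n$ of $H'$ on $B$, so the labels agree outside
$$Z=\{x\in B:\operatorname{dist}(H_i'(x),\mathbb Z)\le C/n\text{ for some }i\}.$$
The affine function $H_i'$ has a gradient of some length $s\ge1$. It contributes $O(s)$ slabs of thickness $O(1/(ns))$ to $Z$. Hence $\mu(Z)\lesssim1/n$.

For a member of $\mathcal G_k$, all labels lie in a fixed set of $O(k^d)$ lattice points. Record the group of its transform and its value at each label, rounded down to a multiple of $1/n$. There are at most $n^{Ck^d}$ records. Functions with the same record differ by at most $1/n+M\mathbf 1_Z$. ∎

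**Proof of Lemma 4.** Write $g=\sum_tw_tf_t$, $u_t=f_t/f-1$ and $\phi_{st}=u_s-cu_su_t$. Then
$$q(u)-\Pi q(u)=\sum_{s,t}w_sw_t\,(\phi_{st}-\Pi\phi_{st}).$$
So it suffices to prove the bound for $\phi_{st}-\Pi\phi_{st}$, uniformly over $f_s,f_t\in\mathcal G_k$.

Pointwise, $\phi_{st}$ is a Lipschitz function of $(f_s,f_t)$. By Lemma 3, the $\phi_{st}$ form a class of size $k^d$. So do the $\phi_{st}-\Pi\phi_{st}$, with $\omega$ replaced by $\omega+\Pi\omega$.

The functions $f_s$ and $f_t$ jump only across $O(k)$ hyperplanes, and the cubes meeting these have total volume $O(k\ell)$. On any other cube only $f$ varies, so $\phi_{st}$ oscillates by $O(\ell^\gamma)$. Thus $\|\phi_{st}-\Pi\phi_{st}\|^2\lesssim k\ell+\ell^{2\gamma}$, and Lemma 2 applies. ∎

**Proof of Proposition 2.** Put $y=(kh_n)^d\ge1$. By (3), $\varepsilon_k=y\rho^{2-\delta}\log n$. If $k>n$, then $\rho y\ge1$, and (4) holds because $\log(f/g)$ is bounded. For $k\le n$ we show that
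$$(\mathrm D-\mathrm P)q(u)\lesssim\|u\|\sqrt{\rho y}+\rho y. \tag{5}$$
This gives $(\mathrm D-\mathrm P)q(u)\le\frac c2\|u\|^2+C\rho y$, and (4) follows from Lemma 1. Note that $\|\Pi q(u)\|\le\|q(u)\|\lesssim\|u\|$.

*Case (i).* Here $T\le n$. Record the group of each $f_t$, and round each weight down to a multiple $w_t'$ of $n^{-2}$. Mixtures with the same record differ by at most $\sum_tw_t'\omega_t+2M/n$. So the functions $g$, and hence the functions $q(u)$, form a class of size $Tk^d$. Since $T\varepsilon_k\le\rho y$, Lemma 2 gives (5).

*Case (ii).* Put $\theta=1/(d+1)$ and take $\ell\asymp h_n\rho^\theta$. Since $\delta<\theta$, we have $\rho^{2-\delta}\log n\le\rho^{2-\theta}$.

By rounding their values on the cubes, the functions $\Pi q(u)$ lie in one class of size $\ell^{-d}$. Moreover $\ell^{-d}\log n/n\lesssim\rho^{2-\theta-d\theta}=\rho$. Lemma 2 gives
$$(\mathrm D-\mathrm P)\Pi q(u)\lesssim\|u\|\sqrt\rho+\rho.$$
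Next, $k\ell\lesssim y\rho^\theta$. Since $2\gamma\ge\beta$, also $\ell^{2\gamma}\lesssim h_n^\beta=\rho^{1/2}\le\rho^\theta$. Lemma 4 gives
$$(\mathrm D-\mathrm P)\big(q(u)-\Pi q(u)\big)\lesssim\sqrt{y\rho^\theta\cdot y\rho^{2-\theta}}+y\rho^{2-\theta}\lesssim\rho y.$$
Adding the two bounds proves (5).

In either case we have excluded at most $n+1$ events, each of probability at most $n^{-2}$. ∎

### B.2 Proof Related to Sections 4.1 and 4.2

**Proof of Theorems 1 and 2.** Condition (i) of Proposition 2 holds for fixed $T$. It also holds in Theorem 2(a), where $T\asymp\rho^{-\alpha/(1+\alpha)}$ and $\alpha/(1+\alpha)<1-\delta$. In the remaining cases (ii) holds. We work on the event of Proposition 2, which does not depend on the transforms.

Let $\psi=\log(f/g_0)$ and $v=(h_n/h^*)^d$. Comparing with $(g_0,h_n)$ in (2) gives
$$\mathrm D\log(f/f_{\mathrm D,\lambda})+\rho v^2\le\mathrm D\psi+\rho.$$
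Apply (4) with $k=\lceil\max\{1/h^*,1/h_n\}\rceil$, for which $(kh_n)^d\lesssim1+v$. We obtain
$$c_1\mathcal E(f_{\mathrm D,\lambda})\le\mathrm D\psi+\rho\,(C+Cv-v^2)\le\mathrm D\psi+C\rho. \tag{6}$$
The function $\psi$ is bounded. Both $\mathrm P\psi$ and $\|\psi\|^2$ are $O(\|g_0-f\|^2)$, by Lemma 1 and because $\log$ is Lipschitz on $[a,M]$.

In Theorem 1, both are $O(\rho)$ by Proposition 1. Given the transforms, apply Bernstein's inequality with $x=\log n\le n\rho$. It shows that $\mathrm D\psi\lesssim\rho$ with probability at least $1-1/n$.

In Theorem 2, take the $\mathrm P_H$-expectation of (6), which replaces $\psi$ by $\bar\psi=\mathbb E_{\mathrm P_H}\psi$. By Jensen's inequality and Proposition 1, both $\mathrm P\bar\psi$ and $\|\bar\psi\|^2$ are $O(\rho+h_n^2/T)=O(\rho)$. Apply Bernstein's inequality to $\bar\psi$ in the same way. ∎

### B.3 Proofs Related to Sections 4.3 and 4.4

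Let $Y$ be a sum of independent centered variables bounded by one, with total variance $v$. Then $\mathbb EY^4\le3v^2+v$, and Hölder's inequality gives
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\tfrac12\min\{v,\sqrt v\}. \tag{7}$$

**Proof of Theorem 3.** Let $\zeta=n^{-1/(2+d)}$, and let $H$ have scale $h$.

If $h\ge\zeta$, the cells cut each segment across $B$ parallel to the first axis into $m\lesssim1/h$ intervals. On an interval of length $s$, every constant is at $L_1$ distance $\gtrsim s^2$ from $f$. The squared lengths sum to at least $4r^2/m$, so $\|f_{\mathrm D,H}-f\|_1\gtrsim h\ge\zeta$.

If $h<n^{-2}$, the support of $f_{\mathrm D,H}$ has volume $O(nh^d)=o(1)$, so the distance is at least one.

Finally, let $n^{-2}\le h<\zeta$. Summing over the cells of $H$,
$$\|f_{\mathrm D,H}-f\|_1\ge V(H):=\sum_A|\mathrm D(A)-\mathrm P(A)|.$$
There are $\gtrsim h^{-d}$ cells inside $B$, each of probability $\asymp h^d$. By (7),
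$$\mathbb EV(H)\gtrsim\min\{1,(nh^d)^{-1/2}\}\ge\zeta.$$
In each group of Lemma 3 that contains a transform with scale in this range, fix one such $H'$. Every $H$ in the group satisfies
$$V(H)\ge W:=V(H')-2(\mathrm D+\mathrm P)(Z).$$
Since $\mathrm P(Z)=o(\zeta)$, we have $\mathbb EW\gtrsim\zeta$. One observation changes $W$ by at most $4/n$, and $n\zeta^2\ge n^{1/3}$. By McDiarmid's inequality, $W\ge\mathbb EW/2$ in all these groups, except with probability $n^Ce^{-n^{1/3}/C}$.

This proves the first claim, and Pinsker's inequality gives the second. ∎

**Proof of Theorem 4.** Let $J=\lceil(nh)^{1/3}\rceil$. Each event used below fails with probability $O(n^{-2})$.

*Step 1: some mixture has log-likelihood $\gtrsim J^{-2}$.* Except with probability $Je^{-T/(2J)}$, each interval $[i/J,\,i/J+1/(2J))$ with $0\le i<J$ contains some $1-b_t$. Call it $\vartheta_i$. The corresponding transform has the cells $A_{j,i}=h\,[j+\vartheta_i,\,j+1+\vartheta_i)$, $j\in\mathbb Z$.

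For $1\le i<J$ and even $j$ with $h[j,j+2]\subset B$, put
$$\chi_{j,i}=\mathbf 1_{A_{j,i-1}}-\mathbf 1_{A_{j,i}},\qquad\chi=\sum_{j,i}\operatorname{sign}(\mathrm D\chi_{j,i})\,\chi_{j,i}.$$
There are $\asymp J/h$ functions $\chi_{j,i}$. They have mean zero and disjoint supports of measure $\asymp h/J$. By (7), $\mathrm D\chi=\sum_{j,i}|\mathrm D\chi_{j,i}|$ has expectation $\gtrsim\sqrt{J/(nh)}\asymp1/J$. One observation changes it by at most $2/n$, and $n/J^2\gtrsim n^{1/3}$. So McDiarmid's inequality gives $\mathrm D\chi\gtrsim1/J$.

Collecting terms by transform gives $\chi=\sum_{i=0}^{J-1}\xi_i$, where $|\xi_i|\le2$ and $\xi_i$ is constant on each $A_{j,i}$. For a small constant $\kappa>0$,
$$g_1:=1+\frac\kappa J\chi=\frac1J\sum_{i=0}^{J-1}\Big(1+\kappa\xi_i-\kappa\int_B\xi_i\Big)\in E_h.$$
Use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. If $\kappa$ is small enough, then
$$\mathrm D\log f_{\mathrm D,\lambda}\ge\mathrm D\log g_1\ge\frac\kappa J\mathrm D\chi-\frac{\kappa^2}{J^2}\gtrsim J^{-2}. \tag{8}$$

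*Step 2: an accurate mixture cannot reach this likelihood.* Let $g=f_{\mathrm D,\lambda}$, $k=\lceil1/h\rceil$ and $\ell\asymp h/(J\log^2n)$. Then $\varepsilon_k\asymp J^{-3}\log n$, and the bound in Lemma 4, with $\gamma=1$, is $o(J^{-2})$.

Since $n\ell\asymp J^2/\log^2n$, Bernstein's inequality shows that all intervals $Q$ of the fine grid satisfy
$$|\mathrm D(Q)/\mathrm P(Q)-1|\lesssim\sigma:=(\log n)^{3/2}/J.$$
Let $\bar u$ be the average of $u$ over $B^+$. Since $\mathrm D-\mathrm P$ vanishes on constants,
$$(\mathrm D-\mathrm P)\Pi q(u)\lesssim\sigma\|q(u)-q(\bar u)\|_1\lesssim\sigma\|u-\bar u\|_1\lesssim\sigma\Big(\sqrt{\mathcal E^+(g)}+\sqrt h\,\|u\|\Big).$$
The last step uses Pinsker's inequality on $B^+$ and the Cauchy–Schwarz inequality on $B\setminus B^+$. Lemma 1 now gives
$$\begin{aligned}\mathrm D\log g&\le-c\|u\|^2+C\sigma\sqrt h\,\|u\|+C\sigma\sqrt{\mathcal E^+(g)}+o(J^{-2})\\&\le C\sigma\sqrt{\mathcal E^+(g)}+Ch\sigma^2+o(J^{-2}).\end{aligned}$$
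Because $h\sigma^2=o(J^{-2})$, comparison with (8) yields $\mathcal E^+(g)\gtrsim J^{-4}\sigma^{-2}=J^{-2}(\log n)^{-3}$. ∎
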